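# Predicting Runge–Kutta Optimizers on Convex Models Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier is trained from zero by the gradient flow of the logistic loss or the squared hinge loss, on data with entries in $\{-1,0,1\}$. We prove that deciding which label it eventually gives to a test point is PSPACE-hard. Under the promise that the score is large and of constant sign from a given time $T$ on, with $T$ written in binary, the problem is PSPACE-complete. The same holds for gradient descent with step at most $1/L$, where $L$ is the smoothness constant, and for every consistent explicit Runge–Kutta method with step at most $\theta_0/L$, where $\theta_0$ depends on the method. Hardness extends, with high probability, to the stochastic versions with small square-summable steps. The hard instances have exponentially large weights and horizons. In contrast, the flow $x(T)$ can be approximated within $\epsilon(1+\|x(T)\|)$ in time polynomial in the input length and $1/\epsilon$.

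## 1 Introduction

The gradient flow $\dot x=-\nabla f(x)$ of a convex function poses two computational problems. Optimization asks for any point where $f$ is nearly minimal. Integration asks for the particular point that the flow reaches. In learning, the second problem matters, because weights with the same training loss can make different predictions.

Scieur et al. [2] interpret optimization methods as integration schemes for this flow. Singhal [1] takes the converse route and trains models with the Runge–Kutta schemes of Heun and Ralston. He observes that a better training loss need not give better test performance, and leaves the explanation open. We ask the underlying question for the convex model in his experiments, logistic regression: can one tell what the trained model will predict without training it?

There are reasons to expect so. The flow is nonexpansive, so it cannot amplify a perturbation. Moreover, the direction in which the weights diverge is the solution of a maximum-margin problem [3, 4].

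We show that the answer is no, unless P = PSPACE. From a quantified Boolean formula we build a data set with entries in $\{-1,0,1\}$ and a test point. From some time on, the score of the test point is large and positive if the formula is true, and large and negative if it is false (Theorem 3). This holds for the logistic and squared hinge losses, for the flow, for Runge–Kutta methods with step at most $\theta_0/L$, and with high probability for their stochastic versions with small square-summable steps. Thus no efficiently solvable regularized problem reproduces all the eventual predictions, even if its regularizer depends on the data. The hard information lies in a bounded component of the weights, which the maximum-margin direction does not determine.

Our data are not separable, the horizon is exponential, and the score is exponentially small relative to the norm of the weights. Section 5 gives a matching space bound and shows that inverse-polynomial relative precision is tractable.

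The closest earlier result is by Chatziafratis, Roughgarden and Wang [5]. They show that *online* gradient descent on a soft-margin support vector machine can simulate polynomial space. There the examples arrive in an adversarial order, which acts as a program, and the update is discontinuous. Neither resource is available to a smooth convex gradient flow. Kawamura [6] proves PSPACE-completeness for general Lipschitz differential equations, and Fearnley and Savani [7] prove it for the solution found by the simplex method. The complexity of nonconvex gradient descent is studied in [8], and the recent preprint [10] works with piecewise quadratic objectives built on a planar grid. We know of no earlier hardness result for the gradient flow of a smooth convex empirical loss.

We borrow several ideas: layered computation with weak feedback [6], geometrically decreasing gate weights [9], the play operator of hysteresis theory [11], and iterated zigzag maps [12]. Our error estimates follow the dissipation arguments of [13]. No theorem of [1] is used.

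## 2 Gradient Flow

Let $f$ be convex, $L$-smooth and bounded below. Put $\Delta=f(0)-\inf f$, and let

$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=0. \tag{1}$$

We need two standard propositions.

**Proposition 1.** *If $\bar x$ is absolutely continuous, then*

$$\|\bar x(t)-x(t)\|\le\|\bar x(0)-x(0)\|+\int_0^t\|\dot{\bar x}+\nabla f(\bar x)\|.$$

*Proof.* Monotonicity of $\nabla f$ gives $\frac12\frac{d}{dt}\|\bar x-x\|^2\le\|\bar x-x\|\,\|\dot{\bar x}+\nabla f(\bar x)\|$. □

**Proposition 2.** *We have $\int_0^\infty\|\dot x\|^2\le\Delta$ and $\|\nabla f(x(t))\|^2\le\Delta/t$. For every $z$ and $t'\le t$,*

$$2\int_{t'}^{t}\big(f(x)-f(z)\big)\le\|x(t')-z\|^2-\|x(t)-z\|^2. \tag{2}$$

*In particular, $f(x(t))\le f(z)+\|z\|^2/(2t)$.*

*Proof.* The first claim follows from $\frac{d}{dt}f(x)=-\|\dot x\|^2$. Comparing the flow with its time shifts as in Proposition 1 shows that $\|\dot x\|$ is nonincreasing, which gives the second. Convexity gives $\frac12\frac{d}{dt}\|x-z\|^2\le f(z)-f(x)$, and hence (2). □

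## 3 Integration Schemes

An explicit Runge–Kutta method with $s$ stages and step $\eta$ starts at $x_0=0$ and sets

$$g_{k,i}=\nabla f\Big(x_k-\eta\sum_{j<i}\alpha_{ij}g_{k,j}\Big),\qquad d_k=\sum_{i=1}^s\beta_i g_{k,i},\qquad x_{k+1}=x_k-\eta d_k.$$

We assume only consistency, $\sum_i\beta_i=1$. The coefficients may have either sign. Gradient descent, Heun, Ralston and RK4 are examples. In this section, $C$ denotes constants that depend only on the coefficients.

### Quadratic

For least squares, one step is an affine map. If the step is stable, repeated squaring approximates $x_k$ in time polynomial in the data size, $\log k$ and the number of digits required. Long horizons therefore cause no difficulty in this case. For the other losses, we first reduce the study of each method to that of the flow.

### 3.1 Constant Steps

**Theorem 1.** *Each method has a rational constant $\theta_0\in(0,1]$, equal to $1$ for gradient descent, such that for $0<\eta\le\theta_0/L$,*

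$$\|x_k-x(k\eta)\|\le C\sqrt{\eta\Delta\log(k+2)}. \tag{3}$$

*If also $f(x(t))-\inf f\le\Delta\sqrt{T_0/t}$ for all $t>0$, then*

$$\sup_k\|x_k-x(k\eta)\|\le C\sqrt{\eta\Delta\log(2+T_0/\eta)}. \tag{4}$$

*Proof.* Put

$$\theta=\eta L,\quad g_k=\nabla f(x_k),\quad h_k=\max_i\|g_{k,i}-g_k\|,\quad q_k=\langle g_k-g_{k+1},d_k\rangle\ge0.$$

Induction over the stages gives $h_k\le C\theta\|g_k\|$, and consistency gives $\|d_k-g_k\|\le Ch_k$. For small $\theta$, smoothness then yields

$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|g_k\|^2,\qquad \sum_k\|g_k\|^2\le2\Delta/\eta. \tag{5}$$

Let $\bar x$ be the piecewise linear path with $\bar x(k\eta)=x_k$. For $p$ on the segment $[x_k,x_{k+1}]$, cocoercivity [14, Theorem 2.1.5] and monotonicity along the segment give

$$\|\nabla f(p)-g_k\|^2\le L\langle\nabla f(p)-g_k,p-x_k\rangle\le\theta q_k. \tag{6}$$

Consequently,

$$\begin{aligned}
\|g_{k+1}\|^2-\|g_k\|^2&=-2q_k+2\langle g_k-d_k,g_{k+1}-g_k\rangle+\|g_{k+1}-g_k\|^2\\
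&\le-q_k+C\theta h_k^2.
\end{aligned}\tag{7}$$

For gradient descent $h_k=0$, and (5) and (7) hold for all $\theta\le1$.

Let $\gamma_i=\sum_j\alpha_{ij}$, and fix an integer $r\ge\max_i|\gamma_i|$. For $k\ge r$, both the $i$th stage point and $\bar x((k+\gamma_i)\eta)$ differ from $x_k-\eta\gamma_i g_k$ by at most

$$C\eta\sum_{|j-k|\le r}\big(h_j+\sqrt{\theta q_j}\big).$$

Comparing the gradients at these two points and using (6), we obtain

$$h_k^2\le C\theta\sum_{|j-k|\le r}(q_j+h_j^2). \tag{8}$$

Write $\rho_k^2=q_k+h_k^2$, so that $\rho_k\le C\|g_k\|$. Multiply (7) and (8) by $\min(k+1,N)$ and sum over $k$, using $h_k\le C\|g_k\|$ for $k<r$. All the sums are finite by (5). For small $\theta$, the terms carrying a factor $\theta$ can be absorbed on the left. Letting $N\to\infty$ gives

$$\sum_k(k+1)\rho_k^2\le C\sum_k\|g_k\|^2\le C\Delta/\eta. \tag{9}$$

On the $k$th segment, $\|\dot{\bar x}+\nabla f(\bar x)\|\le C\rho_k$. Proposition 1 bounds the error at step $k$ by $C\eta\sum_{j<k}\rho_j$. Cauchy–Schwarz and (9) prove (3).

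For (4), let $N\ge N_0=\lceil2+T_0/\eta\rceil$ and $\Delta_N=f(x_N)-\inf f$. By (5), some $k\in[N/2,N]$ has $\|g_k\|^2\le C\Delta/(\eta N)$. Descent, convexity and (3) give

$$\Delta_N\le f(x(k\eta))-\inf f+\|g_k\|\,\|x_k-x(k\eta)\|\le C\Delta(N_0/N)^{1/3}.$$

Applying (9) to the run started at $x_N$ shows that $\eta\sum_{2N\le j<4N}\rho_j\le C\sqrt{\eta\Delta_N}$. Sum this over $N=N_0,2N_0,4N_0,\dots$, and bound the terms with $j<2N_0$ as in (3). □

### 3.2 Stochastic Steps

Now let step $k$ have a predetermined length $\eta_k>0$, and put $t_k=\sum_{j<k}\eta_j$. Each stage uses a random function $\tilde f$ with $\mathbb E\nabla\tilde f=\nabla f$, drawn independently of the earlier steps. The stages of one step may share a sample or use independent samples.

**Theorem 2.** *Suppose every $\tilde f$ is $L'$-smooth and satisfies $\|\nabla\tilde f(x(t))\|\le G$ along the flow. If $L'^2\sum_k\eta_k^2\le1$, then for $\lambda>0$,*

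$$\Pr\Big[\sup_k\|x_k-x(t_k)\|>\lambda G/L'\Big]\le C/\lambda^2.$$

*Proof.* Let $D_k=x_k-x(t_k)$ and $V_k=\|D_k\|^2+(G/L')^2$. Every stage gradient has norm at most $CL'\sqrt{V_k}$. Moving the stage points to $x_k$ gives

$$D_{k+1}=D_k-\eta_k\big(\tilde g_k-\nabla f(x(t_k))\big)+R_k,$$

where $\tilde g_k$ has conditional mean $\nabla f(x_k)$, $\|\tilde g_k\|\le CL'\sqrt{V_k}$, and $\|R_k\|\le C\eta_k^2L'^2\sqrt{V_k}$. By monotonicity of $\nabla f$,

$$\mathbb E[V_{k+1}\mid x_0,\dots,x_k]\le(1+C\eta_k^2L'^2)V_k.$$

The product of these factors is at most $e^C$. The maximal inequality for nonnegative supermartingales finishes the proof. □

## 4 Convex Models

We absorb each label into its feature vector, so that

$$f(x)=\sum_{j=1}^m\ell(\langle a_j,x\rangle),\qquad \ell(r)=\log(1+e^{-r})\quad\text{or}\quad\ell(r)=(1-r)_+^2.$$

We call $a_j\in\{-1,0,1\}^d$ a *row* and $\langle a_j,x\rangle$ its *margin*. Let $L$ be the Lipschitz constant of $\nabla f$. If some row is nonzero, then $1/4\le L\le2md$ and $\Delta\le m$. In the stochastic case, $\tilde f$ is $m$ times the average loss on a uniformly sampled minibatch.

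Consider a formula

$$\Psi=\exists\pi_1\,\forall\pi_2\cdots\exists\pi_n\ \phi(\pi),$$

where $n$ is odd and $\phi$ is a conjunction of at most $n$ clauses. Deciding its truth is PSPACE-complete [15]. The normal form is obtained by adding unused variables. Let $\operatorname{sgn}\Psi=1$ if $\Psi$ is true and $-1$ otherwise.

**Theorem 3.** *Fix one of the two losses and a consistent explicit Runge–Kutta method. There is a polynomial $q_0$ with the following property. Given $\Psi$ and an integer $q\ge q_0(n)$, one can compute, in time polynomial in $q$, rows $a_1,\dots,a_m$, a test point $a_0\in\{-1,0,1\}^d$ and an integer $T$ such that*

$$\operatorname{sgn}\Psi\cdot\langle a_0,x\rangle\ge2^q$$

*holds in each of these cases:*

1. *$x=x(t)$, for all $t\ge T$;*
2. *$x=x_k$, for every constant step $\eta\le\theta_0/L$ and all $k\ge T/\eta$;*
3. *$x=x_k$ in the stochastic method with any steps satisfying $\sum_k\eta_k^2\le(2md)^{-2}$, simultaneously for all $k$ with $t_k\ge T$, with probability at least $1-2^{-q}$.*

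We first describe an ideal device that evaluates $\Psi$. We then encode it as a data set and show that the flow follows it.

### 4.1 The Ideal Device

The device has a clock $y$, a unit $c$ and an ordered list of *gates*. A gate is a variable with lower and upper bounds, which are integer linear forms in $y$, $c$ and the earlier gates.

In the *ideal run*, $c=1$ and $y=\tau$ increases from $0$ to $10$. Each gate starts at $0$ and moves only when a bound pushes it. That is, it stays between its bounds, increases only while equal to a lower bound, and decreases only while equal to an upper bound. If the bounds are continuous, piecewise linear, compatible and satisfied at the start, this defines a continuous piecewise linear function of $\tau$.

**First layer.** The first gate is $w_1$, with the single bound $w_1\ge y$. For $i=1,\dots,n+1$ and $j\in\{2,3,4,6,8\}$, there is a gate $p_{i,j}$ with

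$$w_i-jc\le p_{i,j}\le w_i.$$

Here we use the following abbreviations for linear forms:

$$w_{i+1}=5\big(w_i-2p_{i,2}+2p_{i,4}-2p_{i,6}+2p_{i,8}\big),\qquad b_i=p_{i,3}-p_{i,4},\qquad S_i=\sum_{j=i}^{n+2}w_j.$$

**Second layer.** For a clause $Q$, let $\lambda_Q$ be the sum of $b_j$ over its positive literals and of $c-b_j$ over its negative literals. The gates $v_{n+1},v_n,\dots,v_1$, in this order, have the bounds

$$\begin{aligned}
w_{n+2}-9c-\lambda_Q&\le v_{n+1}\le S_{n+1}&&\text{for every clause }Q,\\
w_{i+1}-9c-v_{i+1}&\le v_i\le S_i-v_{i+1}&&\text{for }i\le n.
\end{aligned}$$

**Lemma 1.** *The ideal run is well defined. Throughout it, each upper bound of a gate exceeds each of its lower bounds by at least $2$. At $\tau=10$, the gate $v_1$ equals $1$ if $\Psi$ is true and $0$ otherwise.*

*Proof.* We have $w_1=\tau$. Suppose $w_i$ alternately rises from $0$ to $10$ and falls back to $0$. Then $p_{i,j}=(w_i-j)_+$ during a rise, and $p_{i,j}=\min(w_i,10-j)$ during a fall. In both cases, $w_{i+1}$ is the piecewise linear function of $w_i$ with values $0,10,0,10,0,10$ at $0,2,4,6,8,10$. So $w_{i+1}$ alternates in the same way, five times as fast.

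Also $0\le b_i\le1$. During a rise, $b_i=0$ for $w_i\le3$ and $b_i=1$ for $w_i\ge4$. During a fall, $b_i=1$ for $w_i\ge7$. The bounds are at least $2$ apart in the first layer and at least $9$ apart in the second. All of them hold at $\tau=0$.

Downward induction on $i$ shows that $0\le v_i\le\min(1,S_i)$. Indeed, the upper bound of $v_i$ lies between $w_i$ and $S_i$, and its lower bounds are at most $1$.

An *episode of level $i$* starts when $w_i=0$. It ends when $w_i$ has passed its next peak and fallen to $9$, or when the run ends. At its start $S_i=0$, so $v_i=0$. Until $w_i$ reaches $1$, the lower bounds of $v_i$ are negative. For the rest of the episode, its upper bound exceeds $1$. Thus, within an episode, $v_i$ is the running maximum of $0$ and its lower bounds.

Let $V_{n+1}(\pi)$ be $1$ if $\pi$ violates a clause and $0$ otherwise. Define

$$V_i(\pi_1,\dots,\pi_{i-1})=\max_{\pi_i\in\{0,1\}}\big(1-V_{i+1}(\pi_1,\dots,\pi_i)\big).$$

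Since $n$ is odd, $V_1$ is the truth value of $\Psi$. We claim that if $(b_1,\dots,b_{i-1})$ equals a fixed Boolean vector $\pi$ during an episode of level $i$, then $v_i=V_i(\pi)$ whenever $w_i\ge9$ in that episode.

For $i=n+1$, the positive part of the largest lower bound has maximum $V_{n+1}(\pi)$, and attains it when $w_i=2$.

For $i\le n$, the lower bound can be positive only when $w_{i+1}>9$. This happens only within three episodes of level $i+1$. In the first, $w_i$ rises from $0$ to $2.2$ and $b_i=0$. In the second, it rises from $4$ to $6.2$ and $b_i=1$. In the third, $w_i\ge8$ and again $b_i=1$. By induction, the positive part of the lower bound has maximum $1-V_{i+1}(\pi,b_i)$ in each of them. The first two maxima are attained at $w_i=2$ and $w_i=6$, and the third repeats the second. This proves the claim, and the case $i=1$ proves the lemma. □

Number the gates $z_1,\dots,z_\nu$ in order, and write $Z(\tau)$ for the ideal run. Write each bound as a *constraint* $H\ge0$, with coefficient $+1$ on its gate for a lower bound and $-1$ for an upper bound. We will use two properties of the list.

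* **(A)** Every constraint has a nonnegative coefficient on $c$. Only the first constraint contains $y$.
* **(B)** The terms of a constraint of $z_i$ that belong to the layer of $z_i$ sum to $\pm J_i$, where $J_i=z_i+\sum_{j<i}B_{ij}z_j$ depends only on $i$.

### 4.2 The Data Set

Put $\delta=2^{-q}$ and $M=\delta^{-2}$. We write $a\lesssim b$ if $a\le2^{\operatorname{poly}(n)}b$ for a fixed polynomial independent of $q$. All coefficients of the device are $\lesssim1$ in absolute value. We use this notation finitely many times, and choose $q_0$ large enough that the hidden factors are dominated by the relevant powers of $1/\delta$.

Add a slack variable $\sigma$, and give each variable a weight:

$$\omega_y=\tfrac1{100},\qquad \omega_\sigma=\delta^4,\qquad \omega_c=\delta^{23+3\nu},\qquad
\omega_i:=\omega_{z_i}=\begin{cases}\delta^{9+i}&\text{in the first layer,}\\ \delta^{20+2\nu+i}&\text{in the second layer.}\end{cases}$$

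Let $K=q(3\nu+26)$. Each variable $u$ receives a block $x^u=(x^u_{-1},x^u_0,\dots,x^u_K)$ of coordinates, so $d=(\nu+3)(K+2)$. Define

$$r^u_j=x^u_j-\sum_{-1\le i<j}x^u_i\quad(0\le j\le K),\qquad \mathbf e=(1,1,2,4,\dots,2^K).$$

The forms $r^u_j$ vanish on $\mathbf e$. Write $x^u=X_u\mathbf e+\xi^u$ with $\xi^u\perp\mathbf e$, and define the value of the variable by $u=X_u/\omega_u$.

Let $r^u=\max_j|r^u_j|$. The identity $r^u_{j+1}-r^u_j=x^u_{j+1}-2x^u_j$ shows, by downward induction, that every coordinate of $x^u-2^{-K}x^u_K\mathbf e$ has absolute value at most $3r^u$. Hence

$$\|\xi^u\|\le3\sqrt{K+2}\;r^u. \tag{10}$$

An integer form $\sum_u n_uX_u$ with $|n_u|\le2^K$ has a *row*: put the binary digits of $|n_u|$, with the sign of $n_u$, in positions $0,\dots,K$ of block $u$. The margin of this row $a$ is $\sum_un_uX_u+\langle a,\xi\rangle$.

The *relaxed constraints* are $\sigma-y+10c$ and the forms $H+2\sigma$, one for each constraint $H$ of the device. The data set consists of:

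1. the row of $c$ twice, and its negative once;
2. the row of $y/100$;
3. the row of $MH$, for each relaxed constraint $H$;
4. $R=5P(30d)^2$ copies of the coefficient vector of each of $r^u_j$ and $-r^u_j$, where $P\lesssim1$ is the number of rows of the first three kinds.

The test point $a_0$ is the row of $M(2v_1-c)$. Our choice of $K$ accommodates all these forms, and the construction takes time polynomial in $q$.

Rows of the first kind hold $c$ constant, and the second kind drives the clock. The third kind enforces the bounds, and the fourth keeps each block close to the line through $\mathbf e$. When the computation ends, the clock drags $\sigma$ upward and releases all the gates.

### 4.3 The Flow Follows the Device

Let $\psi=-\ell'\ge0$. Both losses satisfy $\ell(0)\le1$ and $\ell(r)\ge-r$, and both $\ell(r)$ and $\psi(r)$ are at most $2e^{-r}$ for $r\ge0$. Put

$$E(r)=\ell(r)+\ell(-r)-2\ell(0),\qquad U(r)=2\ell(r)+\ell(-r).$$

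Then $E(r)\ge\min(r^2,1)/5$. The minimizer of $U$ is $\kappa=\log2$ for the logistic loss and $\kappa=1/3$ for the squared hinge loss. Both $E$ and $U$ are convex, with second derivative at least $1/5$ within distance $1/2$ of their minimizers.

In this subsection, time is measured in units of $\|\mathbf e\|^2$, and a prime denotes the derivative in these units. Proposition 2 gives

$$\int_0^\infty\|X'\|^2\le P,\qquad \|X'(t)\|\le\|\mathbf e\|\,\|\nabla f\|\le\sqrt{P/t},\qquad \|X(t)\|\le\sqrt{Pt}. \tag{11}$$

Here we used $\Delta\le P$, which holds because the total loss on rows of the fourth kind is minimal at $0$.

The *force* $F_H\ge0$ of a relaxed constraint is $M\psi$ evaluated at the margin of its row. Let $H_u$ be the coefficient of $u$ in $H$, and let $\hat c$ be the margin of the row of $c$. Projecting (1) on $\mathbf e$ in each block gives the exact equations

$$\omega_u^2u'=\sum_HH_uF_H\quad(u=\sigma,z_1,\dots,z_\nu),\qquad \omega_c^2c'=-U'(\hat c)+\sum_HH_cF_H. \tag{12}$$

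Every $H_\sigma$ is at least $1$. In particular, $\sigma$ is nonnegative and nondecreasing. Set $t_a=\delta^{44+6\nu}$ and $t_b=\delta^4$.

**Lemma 2.** *The flow has the following properties.*

1. *At all times, $|\langle a,\xi\rangle|\le1/10$ for every $a\in\{-1,0,1\}^d$, and every relaxed constraint is at least $-\delta$.*
2. *We have $c\ge\kappa/2$ for $t\ge t_a$, and $|c-\kappa|\le\delta$ for $t\ge t_b$.*
3. *We have $f-\inf f\lesssim t^{-1/2}$ for all $t>0$. There is $T_*\lesssim1$ such that $y\ge20$ and $\sigma\ge10$ for $t\ge T_*$. For the logistic loss, also $\sigma\ge10+\log t$ there.*

*Proof.* (1) Let $f_0$ be $\min U$ plus the minimum total loss on rows of the fourth kind. Then $f-f_0$ is the sum of the terms $RE(r^u_j)$, the term $U(\hat c)-\min U$, and the losses of the remaining rows. These terms are nonnegative, and their sum never exceeds $P$. So $r^u\le1/(30d)$, and (10) gives the first claim. Since $\ell(r)\ge-r$, we also get $MH\ge-P-1/10$, which gives the second.

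(2) For $t\ge t_a$, (11) gives $|\omega_c^2c'|\le\omega_c\sqrt{P/t_a}\lesssim\delta$. By (12) and (A), $-U'(\hat c)\lesssim\delta$. Hence $\kappa-\hat c\lesssim\delta$, and $c\ge\hat c-1/10\ge\kappa/2$.

For $t\ge t_b$, the equation for $\sigma$ gives

$$\sum_HF_H\le\omega_\sigma\|X'\|\lesssim\delta^2.$$

The equation for $c$ now gives $|U'(\hat c)|\lesssim\delta^2$, so $|\hat c-\kappa|\lesssim\delta^2$. Also $\|\nabla f\|\le\delta^2$ by (11). Take the inner product of $\nabla f$ with $\xi^c$, and use these three bounds together with (10). This gives

$$E'(r^c)\,r^c\le R\sum_jE'(r^c_j)\,r^c_j\lesssim K\delta^2r^c.$$

Therefore $r^c\lesssim K\delta^2$ and $|c-\hat c|\lesssim K^2\delta^2$. Since $K\lesssim\log(1/\delta)$, we obtain $|c-\kappa|\le\delta$.

(3) For $\rho\ge1$, consider the point with $\xi=0$, $z=0$, $c=\kappa$, $y=100\rho$ and $\sigma=200\rho$. It has $\|X\|\le2\rho$ and, by (A), $f-f_0\le2Pe^{-\rho}$. Thus $\inf f=f_0$, and along the flow Proposition 2 gives

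$$f-f_0\le2Pe^{-\rho}+2\rho^2/t.$$

Take $\rho=1+\log t$ for $t\ge1$, and use $f-f_0\le P$ for $t<1$. This proves the rate.

We can therefore choose $10^6\le T_*\lesssim1$ so that the loss of the clock row is at most $t^{-1/3}$ for $t\ge T_*$. Its margin is within $1/10$ of $y/100$. So $y\ge20$ for the squared hinge loss, and $y\ge20+\log t$ for the logistic loss. Finally, $\sigma\ge y-10c-\delta$ by part 1. □

Define the ideal state selected by the actual clock:

$$\tau(t)=\min\Big\{10,\ \max_{t'\le t}\big(y(t')/\kappa-\delta\big)_+\Big\},\qquad \bar z(t)=\kappa Z(\tau(t)).$$

**Lemma 3.** *For all $t\ge t_a$ and all $i$, $|z_i(t)-\bar z_i(t)|\le\sqrt\delta$.*

*Proof.* Write $D_i=z_i-\bar z_i$. By (11), $|y|\lesssim\delta^2$ on $[0,t_b]$, so $\tau=0$ there. Also $|z_i(t_a)|\lesssim\delta^2$ and $\sigma(t_a)\lesssim\delta^2$. Let $t_c\le T_*$ be the first time at which $\tau=10$.

Let $I$ be the largest interval starting at $t_a$ and contained in $[t_a,T_*]$ on which all $|D_i|\le\sqrt\delta$. Steps 1–4 show that $|D_i|\lesssim\delta$ on $I$. By continuity, this forces $I=[t_a,T_*]$.

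Call a quantity *negligible* if it is $\lesssim e^{-1/(2\delta)}$. It then remains below $\delta^2$ after integration over $I$ and division by any $\omega_u^2$. By Lemma 2(1), $F_H$ is negligible whenever $H\ge\delta$.

*Step 1: opposite bounds do not act together.* On $I$, a lower and an upper relaxed constraint of the same gate sum to at least $1/4$. For $t\ge t_b$, this follows from Lemma 1, $|c-\kappa|\le\delta$ and $\sigma\ge0$. For $t\le t_b$, we have $\bar z=0$ and $c\ge\kappa/2$, and the coefficient of $c$ in the sum is at least $2$.

Hence, at each time, either all the lower forces or all the upper forces of a gate are negligible. Let $\varphi_i$ be the sum of the lower forces of gate $i$ minus the sum of its upper forces. Then the sum of all its forces is at most $|\varphi_i|$ plus a negligible term.

*Step 2: later gates barely move earlier ones.* By (B), in each layer the equations (12) read

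$$\omega_i^2z_i'=\varphi_i+\sum_{j>i}B_{ji}\varphi_j+\chi_i. \tag{13}$$

The sum is over that layer. In the second layer $\chi_i=0$. In the first, $\chi_i$ is the contribution of the second layer's constraints. The system is unit triangular, and the entries of its inverse are $\lesssim1$ in absolute value.

In the second layer it follows that $|\varphi_i|\lesssim\omega_i\|X'\|$. Since $\int_I\|X'\|\le\sqrt{PT_*}\lesssim1$, Step 1 shows that the forces of this layer have total integral $\lesssim\delta^{20+2\nu}$. Thus $\int_I|\chi_j|\lesssim\delta^2\omega_i^2$ for all $i,j$ in the first layer. Inverting (13) in the first layer as well, we get

$$\int_I\ \sum_{H\text{ belonging to a gate}}F_H\lesssim\delta^{10}=\delta^2\omega_\sigma^2. \tag{14}$$

Put $\hat z_i(t)=z_i(t_a)+\omega_i^{-2}\int_{t_a}^t\varphi_i$. Integrate the inverted system (13). Since $|z_j|\lesssim1$ on $I$ and $\omega_j\le\delta\omega_i$ for $j>i$, we obtain

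$$|\hat z_i-z_i|\lesssim\delta^2\quad\text{on }I. \tag{15}$$

*Step 3: the slack stays small until $t_c$.* For $t\in I$ with $t\le t_c$, we have $10c-y\ge-11\delta$. So the force of $\sigma-y+10c$ is negligible whenever $\sigma\ge12\delta$. Together with (12) and (14), this gives $\sigma\le13\delta$ at these times.

*Step 4: induction over the gates.* Suppose $|D_j|\le\epsilon$ on $I$ for all $j<i$, where $\epsilon\ge\delta$. There is $\Gamma$ with $1\le\Gamma\lesssim1$, independent of $i$ and $\epsilon$, such that on $I$:

* **(a)** every lower relaxed constraint of gate $i$ is at least $D_i-\Gamma\epsilon$;
* **(b)** at almost every time when $\bar z_i'>0$, one of them is at most $D_i+\Gamma\epsilon$.

The same statements hold for upper constraints, with $-D_i$ and $-\bar z_i'$ in place of $D_i$ and $\bar z_i'$.

To prove (a) for $t\le t_b$, use $\bar z=0$, $c\ge0$, $y\le\delta$ and (A). For $t\ge t_b$, use the feasibility of the ideal run, $|c-\kappa|\le\delta$ and $\sigma\ge0$. The first gate also needs $y-2\sigma\le\kappa\tau+11\delta$. This holds before $t_c$ by the definition of $\tau$, and after $t_c$ because $\sigma-y+10c\ge-\delta$.

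For (b), at almost every such time $\tau'>0$ and a lower bound is tight in the ideal run. Then $t_b\le t\le t_c$ and $y=\kappa(\tau+\delta)$. Lemma 2(2) and Step 3 give the claim.

Now suppose $D_i>2\Gamma\epsilon$. By (a), all lower forces of gate $i$ are negligible. Moreover $\bar z_i'\ge0$ at almost every such time, since otherwise (b) would give an upper relaxed constraint below $-\delta$. By (15), the derivative of $\hat z_i-\bar z_i$ is therefore at most a negligible quantity divided by $\omega_i^2$ whenever $\hat z_i-\bar z_i>3\Gamma\epsilon$. Integrating, and using (15) again, gives $D_i\le5\Gamma\epsilon$. The lower estimate is symmetric.

Induction yields $\max_i|D_i|\le(5\Gamma)^\nu\delta\lesssim\delta$. Hence $I=[t_a,T_*]$.

*Step 5: the gates freeze.* For $t\ge T_*$, we have $\bar z=\kappa Z(10)$. As long as all $|D_i|\le\sqrt\delta$, every relaxed constraint of a gate is at least $\sigma-1$. For the first gate, this uses $y\le\sigma+10c+\delta$.

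By Lemma 2(3), the corresponding forces vanish for the squared hinge loss. For the logistic loss they are at most $2Me^{-8M}t^{-M}$, whose integral over $[T_*,\infty)$ is negligible. By (12), each gate moves by at most $\delta^2$ in total after $T_*$. So the bound $\sqrt\delta$ is never reached. □

*Proof.* (Theorem 3) Return to the original time scale, and put $T=2^q\|\mathbf e\|^2\ge T_*\|\mathbf e\|^2$. For $t\ge T$, Lemmas 1–3 give

$$\operatorname{sgn}\Psi\cdot\langle a_0,x(t)\rangle\ge M(\kappa-3\sqrt\delta)-\tfrac1{10}\ge4^{q-1}.$$

This proves the first case.

For the second, $\Delta\ge\ell(0)>1/2$ because of the clock row. By Lemma 2(3), estimate (4) therefore applies with $\log T_0$ polynomial in $q$. Since $\eta\le4$ and $\|a_0\|\le\sqrt d$, the scores of $x_k$ and $x(k\eta)$ differ by at most a polynomial in $q$, uniformly in $k$ and $\eta$.

For the third, take $L'=2md$. Both losses satisfy $\psi^2\le4\ell$, and $f(x(t))\le m$, so we may take $G=2m\sqrt{md}$. Apply Theorem 2 with $\lambda=2^q$. Outside an event of probability $C4^{-q}\le2^{-q}$, all scores differ from those of the flow by at most $2^q\sqrt m$.

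In both cases the error is less than $4^{q-1}-2^q$ once $q_0$ is large enough. □

The construction also has an unconditional consequence. By Lemma 3, the label that the flow assigns to the row of $M(w_{n+2}-5c)$ changes at least $5^{n+1}$ times, although the data set has size polynomial in $n$ when $q=q_0(n)$.

## 5 What Can Be Computed

### 5.1 Polynomial Space

Fix a loss, and fix either the flow or a consistent explicit Runge–Kutta method. An instance of the *prediction problem* lists the rows and the test point entry by entry, and gives an integer $T$ in binary. For a method, it also gives a rational step $0<\eta\le\theta_0/L$. Let $N$ be the length of the instance. We are promised that the score is at least $N^2$ at all times from $T$ on, or at most $-N^2$ at all those times, where $x_k$ is reached at time $k\eta$. The task is to decide which.

**Theorem 4.** *For the logistic and squared hinge losses, the prediction problem is PSPACE-complete.*

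*Proof.* Hardness follows from Theorem 3 with $\eta=\theta_0/(2md)$, since $N$ is polynomial in $q$.

For membership, let $k=\lceil T/\eta\rceil$, taking $\eta=1/(2md)$ in the case of the flow. By (3), the score in question at time $k\eta$ differs by $O(N^{3/2})$ from the score after $k$ steps of gradient descent with step $\eta$. Apart from finitely many instances, it suffices to compute the latter within $1$.

The gradient descent map is nonexpansive for $\eta\le1/L$. So the iterates have norm at most $k\eta\|\nabla f(0)\|$, and rounding errors accumulate only additively. Polynomially many bits suffice for the current iterate and the step counter. □

### 5.2 Relative Approximation

**Theorem 5.** *For either loss, given rows in $\{-1,0,1\}^d$, an integer $T\ge1$ in binary and a rational $\epsilon\in(0,1)$, one can compute $\hat x$ with*

$$\|\hat x-x(T)\|\le\epsilon\big(1+\|x(T)\|\big)$$

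*in time polynomial in the input length and $1/\epsilon$.*

*Proof.* Choose rational times $0=t_0<t_1<\dots<t_J=T$ with $t_1=\epsilon/(8md)$, $t_{j+1}\le(1+\epsilon^2)t_j$ for $j\ge1$, and $J=O(\epsilon^{-2}\log(T/t_1))$. Put $h_j=t_j-t_{j-1}$. Starting from $p_0=0$, take the implicit Euler steps

$$p_j=\arg\min_p\Big\{h_jf(p)+\tfrac12\|p-p_{j-1}\|^2\Big\}.$$

Write $u_j=x(t_j)$. Optimality of $p_j$ and inequality (2) give

$$\langle p_{j-1}-p_j,u_j-p_j\rangle\le h_j\big(f(u_j)-f(p_j)\big)\le\tfrac12\|u_{j-1}-p_j\|^2-\tfrac12\|u_j-p_j\|^2.$$

Expanding the outer inequality, we get

$$\|p_j-u_j\|^2\le\|p_{j-1}-u_{j-1}\|^2+\|u_j-u_{j-1}\|^2.$$

Now $\|u_1\|\le t_1\|\nabla f(0)\|\le\epsilon/4$. Cauchy–Schwarz, integration by parts and (2) with $z=x(T)$ give

$$\sum_{j\ge2}\|u_j-u_{j-1}\|^2\le\epsilon^2\int_0^Tt\|\dot x\|^2=\epsilon^2\int_0^T\big(f(x(t))-f(x(T))\big)\le\tfrac{\epsilon^2}2\|x(T)\|^2.$$

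Thus $\|p_J-x(T)\|\le\epsilon/4+\epsilon\|x(T)\|$.

Each step minimizes a $1$-strongly convex function over a ball whose radius has polynomially many bits. The ellipsoid method [16] finds the minimizer within distance $\epsilon/(2J)$ in polynomial time. Proximal maps are nonexpansive, so these errors add at most $\epsilon/2$. □

## 6 Conclusion

For logistic and squared hinge classification, finding a point of nearly minimal loss is a convex program, while finding the eventual predictions of the gradient flow is PSPACE-hard. The difficulty belongs to the flow itself. Every consistent explicit Runge–Kutta method with step at most $\theta_0/L$ inherits it, whatever its order, and random sampling with small square-summable steps does not remove it. By Theorem 5, the difficulty at a given time concerns only test points whose score is small relative to the norm of the weights.

Our proofs do not cover separable data, stochastic methods with a constant step, or momentum. It would be interesting to know whether Nesterov's method, which is not nonexpansive, is hard to predict even at inverse-polynomial relative precision.

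## References

[1] R. Singhal. *Runge Kutta Optimizers*. Manuscript, 2018.

[2] D. Scieur, V. Roulet, F. Bach and A. d'Aspremont. *Integration Methods and Accelerated Optimization Algorithms*. arXiv:1702.06751, 2017.

[3] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. *The Implicit Bias of Gradient Descent on Separable Data*. JMLR 19, 2018.

[4] Z. Ji and M. Telgarsky. *The Implicit Bias of Gradient Descent on Nonseparable Data*. COLT, 2019.

[5] V. Chatziafratis, T. Roughgarden and J. R. Wang. *On the Computational Power of Online Gradient Descent*. COLT, 2019.

[6] A. Kawamura. *Lipschitz Continuous Ordinary Differential Equations Are Polynomial-Space Complete*. Computational Complexity 19, 2010.

[7] J. Fearnley and R. Savani. *The Complexity of the Simplex Method*. STOC, 2015.

[8] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. *The Complexity of Gradient Descent: CLS = PPAD ∩ PLS*. STOC, 2021.

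[9] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. *The Complexity of Computing KKT Solutions of Quadratic Programs*. STOC, 2024.

[10] *The True Complexity of Gradient Descent*. Preprint, arXiv:2612.45146.

[11] M. A. Krasnosel'skii and A. V. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[12] M. Telgarsky. *Benefits of Depth in Neural Networks*. COLT, 2016.

[13] R. H. Nochetto, G. Savaré and C. Verdi. *A Posteriori Error Estimates for Variable Time-Step Discretizations of Nonlinear Evolution Equations*. Communications on Pure and Applied Mathematics 53, 2000.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] L. J. Stockmeyer and A. R. Meyer. *Word Problems Requiring Exponential Time*. STOC, 1973.

[16] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
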